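# Density Estimation in Hypergraphs with Outlier Nodes: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks often contain outlier nodes whose connections are arbitrary. In a random graph, the connection probability of the other nodes can still be estimated in polynomial time at the minimax rate, up to logarithmic factors. We study the same question for interactions between $r\ge3$ nodes and find a polynomial gap between the statistical and computational rates. For a dense $r$-uniform hypergraph with $n$ nodes and $s$ outliers, the minimax rate is $n^{-r/2}(1+s/\sqrt n)$, up to a logarithm. We give a polynomial-time estimator with error $n^{-r/2}(1+s/\sqrt n)^{r/2}$, up to logarithms, and prove that this exponent is optimal under the hypergraphic planted clique conjecture. With a constant fraction of outliers, consistent estimation becomes possible at about $n$ hyperedges, whereas polynomial time requires about $n^{r/2}$ if sparse noisy linear equations are hard. Finally, we bound the error of our estimator for all sparsity levels down to bounded degree and all numbers of outliers up to the breakdown point, and we give matching lower bounds for low-degree tests.

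## 1 Introduction

Many data sets record interactions within groups, such as the authors of an article, the participants in a conversation or the proteins in a complex. These data are naturally represented by hypergraphs. Some of the nodes may be fake accounts or faulty sensors, and nothing can then be assumed about the groups that contain them. Cai and Li [9] modelled such nodes in graphs as outliers with arbitrary connections. The most basic task in this setting is to estimate the probability of interaction between the remaining nodes.

For graphs, this task was introduced by Acharya, Jain, Kamath, Suresh and Zhang [1], who gave a spectral estimator and a nearly matching lower bound. They noted that they had met no computational obstacle, and that a deeper connection between their model and planted clique would be of interest. Chen, Ding, Hua and Tiegel [10] asked whether polynomial-time estimators can match the information-theoretic error while tolerating any fraction of outliers below $1/2$. They answered positively for graphs, up to logarithmic factors.

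To our knowledge, this question has remained open for hypergraphs, and the graph results do not settle it. If we project the hypergraph onto pairs of nodes, a single outlier contaminates every pair. If we fix $r-2$ nodes and use the graph of pairs that complete them to a hyperedge, we discard almost all the data.

In this paper we show that, under standard hardness assumptions, the answer is negative for every $r\ge3$, and we quantify the loss. Theorem 1 gives the minimax rate. Theorem 2 bounds the error of a polynomial-time estimator that needs only an upper bound on the number of outliers. Theorems 3 and 4 prove lower bounds for all polynomial-time estimators, by reduction from hypergraphic planted clique in dense hypergraphs and from sparse noisy linear equations in sparse ones. Theorem 5 gives a matching bound for low-degree tests throughout the range where the two rates differ.

Our work relies on three lines of research. The first is robust estimation through resilience [23] and its sum-of-squares relaxations [17, 19], which are applied to graphs in [10]. Our estimator follows this approach.

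The second is the refutation of random constraint satisfaction problems. Our bounds on random tensors use the flattening and Cauchy–Schwarz arguments of [11, 3, 4, 18]. The idea of comparing a predicate with a polynomial of lower degree appears in [3], and planted distributions with uninformative low-order marginals are studied in [14]. Here, we need bounds with the correct joint dependence on the sparsity and on the number of outliers. We obtain them by truncating an inclusion–exclusion formula at an order that depends on both.

The third is average-case reductions. We use the passage from Bernoulli to Gaussian variables of [22, 8]. We also use the idea of Brennan and Bresler [7] of applying a contraction with two-valued entries to Gaussian data, which they used for tensor PCA and robust sparse mean estimation. In our reduction, a sparse random matrix spreads the clique over $s$ nodes and leaves a constant signal on all hyperedges that avoid them.

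### 1.1 Example: three-way interactions

Let $r=3$, and let each node be an outlier with probability $1/10$. Set $\xi_i=9$ for outliers and $\xi_i=-1$ for inliers, and include each triple $\{i,j,k\}$ with probability $\frac12+\delta\,\xi_i\xi_j\xi_k$.

The inliers then interact with probability $\frac12-\delta$. However, the $\xi_i$ are centred. Even given the status of two of its nodes, a triple is present with probability exactly $\frac12$. To notice the shift, an estimator has to detect a third-order structure. Our results give the following errors for a constant fraction of outliers, up to logarithmic factors.

| Method | $r=3$ | General $r$ |
|---|---|---|
| Graph estimators [1, 10], given $r-2$ inliers | $n^{-1/2}$ | $n^{-1/2}$ |
| Our estimator (optimal exponent in polynomial time, under Assumption 2) | $n^{-3/4}$ | $n^{-r/4}$ |
| Exhaustive search (minimax) | $n^{-1}$ | $n^{-(r-1)/2}$ |

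### 1.2 Organisation of the paper

Section 2 defines the model and Section 3 the estimator. Section 4 states the upper and lower bounds. All proofs are given in Appendix A.

### 1.3 Notations

- We fix an integer $r\ge3$ and a number $\eta_0<1/2$. The positive constants $c,C$ depend only on $r$ and $\eta_0$ and may change between lines. We take $n$ sufficiently large and write $\ell=\log n$.
- We denote by $\mathcal E$ the family of $r$-element subsets of $[n]$, and identify a hypergraph with a vector of $\{0,1\}^{\mathcal E}$.
- For $z\in\{0,1\}^n$ and $J\subset[n]$, we write $|z|=\sum_i z_i$, $z_J=\prod_{i\in J}z_i$ and $w_J=\prod_{i\in J}(1-z_i)$. Polynomials in $z$ are viewed as functions on $\{0,1\}^n$, so that $z_i^2=z_i$.
- The operator norm of a matrix is $\|\cdot\|$, and $\otimes$ is the Kronecker product.

## 2 General model

**Inliers.** The clean hypergraph $A^\circ$ has independent Bernoulli$(p)$ entries. We denote its law by $H(p)$, and we set $W_e=A^\circ_e-p$.

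**Outliers.** An adversary sees $A^\circ$, chooses a set $O$ of at most $s$ nodes, and changes arbitrarily the entries $e$ with $e\cap O\ne\emptyset$. The adversary may be randomised. We observe the resulting hypergraph $A$, and call its law an *$s$-corruption* of $H(p)$. As in [1, 10], the bound $s$ is known.

**Risk.** For a sparsity level $\rho$, the risk of an estimator is
$$\mathcal R(\hat p)=\sup_{p\le\rho}\ \sup_{\text{adversary}}\ \mathbb E|\hat p(A)-p| .$$
The following assumption holds throughout.

**Assumption 1.** $2r\le s\le\eta_0n$ and $n^{1-r}\le\rho\le1/2$.

The case $\rho=n^{1-r}$ corresponds to bounded average degree. The limit $1/2$ on the fraction of outliers is necessary. Indeed, a hypergraph that is complete on half of the nodes and empty on the other half could otherwise come from both $p=0$ and $p=1$.

## 3 Estimation procedure

If $z$ is the indicator of a set of suspected outliers, then $w_e(z)=1$ exactly when $e$ contains no suspect. We relax the choice of $z$ as follows. Let $\mathcal K_t$ be the set of linear functionals $\mathcal L$ on polynomials of degree at most $2r$ such that:

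- **(K1)** $\mathcal L(1)=1$, and $\mathcal L(f^2)\ge0$ whenever $\deg f\le r$;
- **(K2)** $\mathcal L\big((t-|z|)\,z_Iw_J\big)\ge0$ whenever $|I|+|J|\le r-1$.

For $|B|\le t$, the evaluation $\mathcal L_B(f)=f(\mathbf 1_B)$ belongs to $\mathcal K_t$. We denote the set of these evaluations by $\mathcal K^0_t$.

We look for a set of suspects whose removal leaves a density that is stable under any further removal. This leads to the objective function
$$\mathcal F(\mathcal L,u)=\max_{\mathcal L'\in\mathcal K_s}\Big|\sum_{e\in\mathcal E}\mathcal L(w_e)\,\mathcal L'(w_e)\,(A_e-u)\Big| .$$
Our estimator $\hat p$ is the second component of any pair $(\hat{\mathcal L},\hat p)\in\mathcal K_s\times[0,1]$ such that
$$\mathcal F(\hat{\mathcal L},\hat p)\le\min_{\mathcal K_s\times[0,1]}\mathcal F+1. \tag{1}$$
It does not depend on $\rho$. Replacing $\mathcal K_s$ by $\mathcal K_s^0$ in both the minimum and the maximum defines the exhaustive-search estimator $\hat p^{\,0}$.

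**Proposition 1.** *A pair satisfying (1) can be computed in time $n^{O(r)}$.*

The next lemma reduces the analysis of both estimators to a property of the clean hypergraph. Define
$$\Lambda=\sup_{\mathcal L\in\mathcal K_{2s}}\Big|\sum_eW_e\,\mathcal L(w_e)\Big|,$$
and define $\Lambda^0$ in the same way with $\mathcal K^0_{2s}$.

**Lemma 1.** *For every adversary, $|\hat p-p|\le Cn^{-r}(\Lambda+1)$ and $|\hat p^{\,0}-p|\le Cn^{-r}(\Lambda^0+1)$.*

## 4 Theoretical analysis

Our bounds are expressed in terms of
$$a_j=\sqrt{\frac{\rho}{n^r}}\Big(\frac{s}{\sqrt n}\Big)^{j/2},\qquad b_j=\rho\Big(\frac sn\Big)^{j},$$
through the two rates
$$\psi_{\rm stat}=a_0+a_2,\qquad \psi_{\rm comp}=\psi_{\rm stat}+\max_{3\le j\le r}\min(a_j,b_{j-1}).$$
The $j$-th term of the maximum corresponds to an attack of order $j$, like the attack of order three in Section 1.1. Such an attack escapes low-degree tests when its amplitude is below $a_j$. It keeps all probabilities non-negative when its amplitude is below $b_{j-1}$.

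### 4.1 Minimax rate

We first consider estimators without computational constraints.

**Theorem 1.** *Every estimator $\tilde p$ satisfies $\mathcal R(\tilde p)\ge c\,\psi_{\rm stat}$. Moreover,*
$$\mathcal R(\hat p^{\,0})\le C\log(en/s)\,\psi_{\rm stat}.$$

The proof extends the arguments used for graphs in [1, 10]. The two bounds match up to a constant when $s$ is proportional to $n$.

### 4.2 Error of the polynomial-time estimator

**Theorem 2.** *The estimator defined by (1) satisfies*
$$\mathcal R(\hat p)\le C(\log n)^{3/2}\,\psi_{\rm comp}.$$

**Remark 1.** We have $\min(a_3,b_2)/a_2=\min\{(s/\sqrt n)^{1/2},(s/n)\sqrt{\rho n^{r-1}}\}$. Moreover, each term of the maximum is at most $b_2$ and at most $a_0(1+s/\sqrt n)^{r/2}$. Hence $\psi_{\rm comp}/\psi_{\rm stat}\to\infty$ if and only if
$$\frac sn\sqrt{\min(n,\rho n^{r-1})}\to\infty .$$
When this quantity is bounded, $\hat p$ is minimax optimal up to logarithms.

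### 4.3 Computational lower bounds

We now let $n\to\infty$, with $s$ and $\rho$ computable from $n$ in polynomial time. Algorithms may be randomised. A testing problem is called *hard* if, for every polynomial-time test, the sum of the two error probabilities has a positive lower limit.

Our first assumption is a weak form of the hypergraphic planted clique conjecture [26, 21].

**Assumption 2.** For every $\gamma\in(0,1/2)$, it is hard to test $H(1/2)$ against $H(1/2)$ with all hyperedges added inside a uniformly random set of $\lfloor n^{1/2-\gamma}\rfloor$ nodes.

**Theorem 3.** *Under Assumption 2, for every $\varepsilon\in(0,1)$ and every polynomial-time estimator $\tilde p$,*
$$\mathcal R(\tilde p)\ge n^{-\varepsilon}\rho\,\big(s/n^{3/2}\big)^{r/2}$$
*for all large $n$ such that $s\ge\sqrt n$.*

Together with Theorems 1 and 2, this determines the best polynomial-time exponent in dense hypergraphs, for any number of outliers.

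**Corollary 1.** *Let $\rho$ be constant and set $\psi=n^{-r/2}(1+s/\sqrt n)^{r/2}$. Then $\mathcal R(\hat p)\le C(\log n)^{3/2}\psi$. Under Assumption 2, for every $\varepsilon>0$, every polynomial-time estimator has risk at least $n^{-\varepsilon}\psi$ for large $n$.*

For sparse hypergraphs, we use the hardness of sparse noisy linear equations, also called sparse LPN. This assumption goes back to [13, 2] over $\mathbb F_2$; see [12] for general fields. We need it only with a constant noise rate.

A *$j$-sparse equation* over $\mathbb F_q$ consists of a uniform $j$-element set $J\subset[n]$, independent uniform non-zero coefficients $(\alpha_i)_{i\in J}$, and a label $y$. Under the null hypothesis, the labels are independent and uniform. Under the alternative, a uniform secret $x\in\mathbb F_q^n$ is drawn once. Each label then equals $\sum_{i\in J}\alpha_ix_i$ with probability $1/2$, and is uniform otherwise.

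**Assumption 3.** For every $j\ge3$, every $\varepsilon>0$ and every sequence of primes $q\le n$, this testing problem is hard with $\lfloor n^{j/2-\varepsilon}\rfloor$ independently drawn equations.

**Theorem 4.** *Let $3\le j\le r$ and $\varepsilon>0$. Suppose that $s\ge\sqrt n$ and $\rho n^r\le(s/n)\,n^{j/2-\varepsilon}$. Under Assumption 3, every polynomial-time estimator satisfies*
$$\liminf_{n\to\infty}\ \mathcal R(\tilde p)/b_{j-1}>0 .$$

For $j=3$, Theorems 1 and 4 match Theorem 2 up to its logarithmic factor, because $\psi_{\rm comp}\le\psi_{\rm stat}+b_2$. For $j=r$, we obtain the threshold for consistency. Note that $\rho n^r$ is the order of the number of hyperedges.

**Corollary 2.** *Let $s=\lfloor\eta n\rfloor$ for a fixed $\eta\in(0,\eta_0]$, and call an estimator consistent if its risk is $o(\rho)$.*

1. *A consistent estimator exists if and only if $\rho n^r/n\to\infty$.*
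2. *The estimator $\hat p$ is consistent if $\rho n^r/(n^{r/2}\log^3n)\to\infty$.*
3. *Under Assumption 3, no polynomial-time estimator is consistent if $\rho n^r\le n^{r/2-\varepsilon}$ for some fixed $\varepsilon>0$.*

The two reductions do not cover every pair $(\rho,s)$. The next result is unconditional and covers all pairs with $s\ge\sqrt n$, but it concerns only low-degree tests [16, 20]. For $s<\sqrt n$, we have $\psi_{\rm comp}\le2\psi_{\rm stat}$, so Theorem 1 already gives the matching lower bound.

**Theorem 5.** *Let $s\ge\sqrt n$ and $\varepsilon>0$. For large $n$, there exist $p_0,p_1\in[0,\rho]$ with*
$$|p_0-p_1|\ge n^{-\varepsilon}\max_{3\le j\le r}\min(a_j,b_{j-1}),$$
*and a law $P$ within total variation $o(1)$ of an $s$-corruption of $H(p_1)$, with the following property. Every polynomial $f$ of degree at most $n^{\varepsilon/r}$ in the entries of $A$ satisfies*
$$|\mathbb E_Pf-\mathbb E_{H(p_0)}f|\le Cn^{-\varepsilon/2}\sqrt{\operatorname{Var}_{H(p_0)}f}.$$

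An estimator with risk $o(|p_0-p_1|)$ would distinguish these two laws. Thus, any polynomial improvement on Theorem 2 would either contradict Theorem 1 or solve a testing problem on which polynomials of degree $n^{\Omega(1)}$ fail.

**Remark 2.** The adversaries in Theorems 3–5 do not look at the clean hypergraph, whereas Theorem 2 allows them to do so.

## 5 Conclusion

We have shown that outlier nodes can make the estimation of a single probability computationally difficult, as soon as interactions involve three nodes. One convex relaxation attains the rate $\psi_{\rm comp}$, up to logarithms, for any fraction of outliers below $1/2$. Its exponent is optimal under standard conjectures in dense hypergraphs and in part of the sparse regime. In the remaining cases with a gap, its optimality rests on low-degree evidence only. A reduction covering those cases, and the exact logarithmic factors, remain open.

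## A Proofs

Section A.1 collects standard tools. Theorems 1–5 are proved in Sections A.2–A.6 and the corollaries in Section A.7. Section A.8 contains the proofs of Proposition 1 and of the auxiliary lemmas.

### A.1 Tools

**Bernstein's inequality, moment form** [6, Chapter 2]. Let $X$ be a sum of independent centred variables bounded in absolute value by $\beta$, with $\operatorname{Var}X\le\sigma^2$. For all $m\ge1$,
$$(\mathbb E|X|^m)^{1/m}\le C(\sigma\sqrt m+\beta m).\tag{2}$$
Taking $m=\log(3K)$ shows that the maximum absolute value of $K$ such sums has expectation at most $C(\sigma\sqrt{\log 3K}+\beta\log3K)$.

**Norm of a sum of random matrices** [24]. Let $S_i$ be independent centred $d_1\times d_2$ random matrices. Set $S=\sum_iS_i$ and $\sigma^2=\max(\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|)$. Then
$$(\mathbb E\|S\|^2)^{1/2}\le C\sigma\sqrt{\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.\tag{3}$$

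**From estimation to testing.** A product law whose entries have mean $p$ on all hyperedges avoiding a fixed set of at most $s$ nodes is an $s$-corruption of $H(p)$. So is any mixture of such laws. In our constructions, the number of outliers is binomial with mean at most $s/2$. By Chebyshev's inequality, it exceeds $s$ with probability at most $2/s$.

Suppose that two laws are within total variation $o(1)$ of $s$-corruptions of $H(p_0)$ and $H(p_1)$ respectively, with $p_0,p_1\le\rho$. Consider the test that selects the $p_i$ closest to $\tilde p$. By Markov's inequality, the sum of its errors is at most
$$4\mathcal R(\tilde p)/|p_0-p_1|+o(1).\tag{4}$$

### A.2 Proof of Theorem 1

**Upper bound.** We have
$$\Lambda^0\le\Big|\sum_eW_e\Big|+\max_{|B|\le2s}\Big|\sum_{e\cap B\neq\emptyset}W_e\Big| .$$
The first term has expectation at most $\sqrt{\rho n^r}=n^ra_0$. The maximum involves at most $(en/2s)^{2s}$ sums, each with variance at most $2s\rho n^{r-1}$. By (2) and $\rho n^{r-1}\ge1$, its expectation is at most
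$$C\log(en/s)\,s\sqrt{\rho n^{r-1}}=C\log(en/s)\,n^ra_2.$$
Since $n^ra_0\ge1$, Lemma 1 gives the result.

**Lower bound.** Let $p_0=\rho$ and $p_1=\rho-\delta$, with $\delta\in\{a_0/2,a_2/2\}$. Assumption 1 ensures that $p_1\ge0$. The Kullback–Leibler divergence of Bernoulli$(p_1)$ from Bernoulli$(p_0)$ is at most $2\delta^2/\rho$. By Pinsker's inequality, the two laws of any $m$ entries are within total variation $\delta\sqrt{m/\rho}$.

For $\delta=a_0/2$, the two hypergraphs can therefore be coupled to coincide with probability at least $1/2$.

For $\delta=a_2/2$, group the hyperedges by their smallest node, and couple each group optimally and independently. A group has at most $n^{r-1}$ entries, so its two versions differ with probability at most $s/(2n)$. With probability at least $1/2$, at most $s$ groups differ. On this event, an adversary can turn the first hypergraph into the second by corrupting the corresponding nodes.

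In both cases, the estimator receives the same input under $p_0$ and $p_1$ with probability at least $1/2$. Hence $2\mathcal R(\tilde p)\ge\delta/2$. ∎

### A.3 Proof of Theorem 2

We expand $w_e$ by inclusion–exclusion, bound the terms of low order spectrally, and control the remainder by positivity. For $0\le j\le r$, define
$$\pi_{j,e}=\sum_{J\subset e,\ |J|=j}z_J,\qquad Z_j=\sup_{\mathcal L\in\mathcal K_{2s}}\Big|\sum_eW_e\,\mathcal L(\pi_{j,e})\Big| .$$

**Lemma 2.** *For $2\le j\le r$, we have $\Lambda\le\sum_{i=0}^jZ_i+Cn^rb_j\mathbf 1\{j<r\}$.*

**Lemma 3.** *We have $\mathbb EZ_0\le n^ra_0$ and $\mathbb EZ_1\le C\ell\,(n^ra_2+s)$. For $2\le j\le r$,*
$$\mathbb EZ_j\le C\ell^{3/2}\big(n^ra_j+s^{j/2}\big).$$

Both lemmas are proved in Section A.8. Let $j$ be the largest integer in $[2,r]$ such that $a_i\le b_{i-1}$ for all $3\le i\le j$. For these $i$, we have $a_i=\min(a_i,b_{i-1})\le\psi_{\rm comp}$. If $j<r$, maximality gives $b_j=\min(a_{j+1},b_j)\le\psi_{\rm comp}$.

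It remains to absorb the terms $s^{i/2}$. A direct computation gives
$$\frac{n^ra_i}{s^{i/2}}=\sqrt{\rho n^{r-i/2}}=\frac{b_{i-1}}{a_i}\Big(\frac ns\Big)^{i/2-1}.$$
This ratio is at least one for $i=2$ by Assumption 1, and for $3\le i\le j$ by the choice of $j$. Lemmas 2 and 3 therefore yield $\mathbb E\Lambda\le C\ell^{3/2}n^r\psi_{\rm comp}$, and Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Let $k=\lfloor n^{1/2-\varepsilon/r}\rfloor$. We transform an instance of the problem in Assumption 2, and denote by $V$ its clique under the alternative.

**Step 1: Gaussian entries.** Let $\mu=1/\ell$, and let $\phi$ and $\phi_\mu$ be the densities of $N(0,1)$ and $N(\mu,1)$. Independently, replace each entry equal to one by a draw from $\phi_\mu$. Replace each entry equal to zero by a draw from
$$h=\frac{(2\phi-\phi_\mu)_+}{1+\zeta},\qquad\text{where }\zeta=\int(\phi_\mu-2\phi)_+ .$$
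The density $h$ is sampled by rejection from $\phi$, with acceptance probability at least $1/2$.

The inequality $\phi_\mu(x)>2\phi(x)$ implies $x>\ell\log2$, so $\zeta\le e^{-c\ell^2}$. Moreover, $\|h-(2\phi-\phi_\mu)\|_1\le2\zeta$. A fair bit is thus mapped to a law within total variation $\zeta$ of $N(0,1)$. Up to a total variation error $n^r\zeta=o(1)$, we obtain a vector $G\sim N(g,I)$ in $\mathbb R^{\mathcal E}$. Under the null, $g=0$. Under the alternative, conditionally on $V$, we have $g_e=\mu\mathbf 1\{e\subset V\}$.

**Step 2: spreading the clique.** Set $\tau=s/(2kn)$ and $\kappa=\ell^2\sqrt{n\tau}$. Since $s\ge\sqrt n$, we have $n\tau\ge1$ for large $n$. Draw an $n\times n$ matrix $\Gamma$ with independent Bernoulli$(\tau)$ entries, and let $M_{iv}=(\tau-\Gamma_{iv})/\kappa$. By (3), $\mathbb E\|M\|\le C/\ell$. Hence $\|M\|\le1$ with probability $1-o(1)$. If this fails, we output the empty hypergraph.

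Define $U:\mathbb R^{\mathcal E}\to\mathbb R^{[n]^r}$ by $(Ux)_{v_1\dots v_r}=x_{\{v_1,\dots,v_r\}}/\sqrt{r!}$ when the indices are distinct, and by zero otherwise. This map is an isometry, so $T=U^\top M^{\otimes r}U$ has norm at most one. For $e=\{i_1,\dots,i_r\}$,
$$(Tx)_e=\sum_{v_1,\dots,v_r\text{ distinct}}M_{i_1v_1}\cdots M_{i_rv_r}\,x_{\{v_1,\dots,v_r\}}.\tag{5}$$
With an independent standard Gaussian vector $G'$, compute
$$Y=TG+(I-TT^\top)^{1/2}G'.$$
Conditionally on $V$ and $\Gamma$, the law of $Y$ is $N(Tg,I)$.

Under the alternative, let $O=\{i:\Gamma_{iv}=1\text{ for some }v\in V\}$. Its size is binomial with mean at most $nk\tau=s/2$. For $i\notin O$ and $v\in V$, we have $M_{iv}=\tau/\kappa$. By (5), all hyperedges disjoint from $O$ have the same mean
$$\theta=\mu\,k(k-1)\cdots(k-r+1)\Big(\frac\tau\kappa\Big)^r .$$
Since $k\tau/\kappa=\sqrt{ks/2}/(n\ell^2)$, we obtain
$$c\,\ell^{-2r-1}n^{-\varepsilon/2}\big(s/n^{3/2}\big)^{r/2}\le\theta\le1 .$$

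**Step 3: thresholding.** Let $\Phi$ be the standard normal distribution function, and output $A_e=\mathbf 1\{Y_e\le\Phi^{-1}(\rho)\}$. Up to total variation $o(1)$, the law of $A$ is $H(\rho)$ under the null. Under the alternative, it is an $s$-corruption of $H(p_1)$ with $p_1=\Phi(\Phi^{-1}(\rho)-\theta)$.

On $(-\infty,0]$, we have $\phi/\Phi\ge\sqrt{2/\pi}$. Therefore
$$p_1\le\rho\, e^{-\theta\sqrt{2/\pi}}\le\rho(1-\theta/2).$$
All steps run in polynomial time. Each $Y_e$ has conditional variance one, so computing with polynomially many bits changes the law of $A$ by $o(1)$.

If the claimed bound failed for infinitely many $n$, we would have $\mathcal R(\tilde p)=o(\rho\theta)$ along these $n$. By (4), this contradicts Assumption 2. ∎

### A.5 Proof of Theorem 4

By Bertrand's postulate, choose a prime $q\in[2n/s,4n/s]$. Then $q\le4\sqrt n\le n$. We are given $\lfloor n^{j/2-\varepsilon}\rfloor$ equations over $\mathbb F_q$, each $j$-sparse. The hypotheses imply that $n^{j/2-\varepsilon}\ge\rho n^r\ge n$.

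Set $\lambda=\rho/2$, and draw a Poisson variable $N$ with mean $q\lambda\binom nr$. This mean is at most $n^{j/2-\varepsilon}/3$, so at least $N$ equations are available with probability $1-o(1)$.

Complete the support of each of the first $N$ equations to a uniformly random $r$-element superset. Include this set in $A$ if the label is zero. Conditionally on the secret, Poisson splitting shows that the numbers of times the different hyperedges are included are independent Poisson variables.

Under the null, all these variables have mean $\lambda$. The output is then $H(p_0)$ with $p_0=1-e^{-\lambda}$.

Under the alternative, let $O=\{i:x_i=0\}$. Its size is binomial with mean $n/q\le s/2$. If $J\cap O=\emptyset$, the terms $\alpha_ix_i$ for $i\in J$ are independent and uniform on $\mathbb F_q\setminus\{0\}$. A non-trivial additive character has mean $-1/(q-1)$ on this set. Fourier inversion gives
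$$\mathbb P\Big(\sum_{i\in J}\alpha_ix_i=0\Big)=\frac1q\big(1+(-1)^j(q-1)^{1-j}\big).$$
Thus every hyperedge disjoint from $O$ is present with the same probability
$$p_1=1-e^{-\lambda(1+\gamma)},\qquad\gamma=\tfrac12(-1)^j(q-1)^{1-j}.$$
We have $p_0,p_1\le\rho$ and $|p_0-p_1|\ge e^{-1/2}\lambda|\gamma|\ge c\,b_{j-1}$. If $\mathcal R(\tilde p)/b_{j-1}$ tended to zero along a subsequence, (4) would contradict Assumption 3. ∎

### A.6 Proof of Theorem 5

**Construction.** Let $j$ attain the maximum. Set $\delta=n^{-\varepsilon}\min(a_j,b_{j-1})$, $p_0=\rho/2$ and $\beta=2n/s-1$. Put each node in $O$ independently with probability $s/(2n)$. Let $\xi_i=\beta$ on $O$ and $\xi_i=-1$ elsewhere. Then $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=\beta$ and $1\le\beta\le2\sqrt n$.

Write $\xi_J=\prod_{i\in J}\xi_i$. Under $P$, conditionally on $\xi$, the hyperedges are independent with probabilities
$$P_e=p_0+\delta\sum_{J\subset e,\ |J|=j}\xi_J .$$
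A negative product $\xi_J$ contains at least one factor $-1$, so $-\beta^{j-1}\le\xi_J\le\beta^j$. Moreover,
$$\delta\beta^{j-1}\le2^rn^{-\varepsilon}\rho,\qquad\delta\beta^j\le2^rn^{-\varepsilon}n^{-r/2}\big(n^{3/2}/s\big)^{j/2}\le2^rn^{-\varepsilon}.$$
Hence $P_e\in[0,1]$ for large $n$. On hyperedges disjoint from $O$, the probability $P_e$ equals $p_1=p_0+(-1)^j\binom rj\delta\in[0,\rho]$. So $P$ is within $o(1)$ of an $s$-corruption of $H(p_1)$, and $|p_0-p_1|\ge\delta$.

**Low-degree bound.** For $F\subset\mathcal E$, let
$$\chi_F=\prod_{e\in F}\frac{A_e-p_0}{\sqrt{p_0(1-p_0)}}.$$
These functions form an orthonormal basis under $H(p_0)$. Set $D=n^{\varepsilon/r}$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{1\le|F|\le D}(\mathbb E_P\chi_F)^2\le Cn^{-\varepsilon}.$$

Let $\lambda^2=\delta^2/(p_0(1-p_0))$, so that $\lambda^2\le4n^{-2\varepsilon-r}(s/\sqrt n)^j$. For $F=\{e_1,\dots,e_d\}$,
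$$\mathbb E_P\chi_F=\lambda^d\sum_{J_1\subset e_1,\dots,J_d\subset e_d}\mathbb E[\xi_{J_1}\cdots\xi_{J_d}],$$
where all the $J_i$ have $j$ elements. This sum has at most $2^{rd}$ terms, and each $j$-element set lies in at most $n^{r-j}$ hyperedges. Applying Cauchy–Schwarz and summing over $F$ gives
$$\sum_{|F|=d}(\mathbb E_P\chi_F)^2\le(2^r\lambda^2n^{r-j})^d\sum_{J_1,\dots,J_d}\big(\mathbb E[\xi_{J_1}\cdots\xi_{J_d}]\big)^2\le(2^r\lambda^2n^{r-j})^d\ \mathbb E\langle\xi,\xi'\rangle^{jd},$$
where $\xi'$ is an independent copy of $\xi$. The last step holds because $\mathbb E\langle\xi,\xi'\rangle^m$ is the sum of $(\mathbb E[\xi_{i_1}\cdots\xi_{i_m}])^2$ over all $m$-tuples.

The variables $\xi_i\xi_i'$ are centred, have variance $\beta^2$ and are bounded by $\beta^2\le2\beta\sqrt n$. By (2),
$$\mathbb E|\langle\xi,\xi'\rangle|^{jd}\le\big(CD\,n^{3/2}/s\big)^{jd}.$$
The contribution of degree $d$ is therefore at most $(CD^jn^{-2\varepsilon})^d\le(Cn^{-\varepsilon})^d$. Summing over $d\ge1$ completes the proof. ∎

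### A.7 Proofs of the corollaries

Since $r\ge3$, the definition of $\psi_{\rm comp}$ gives
$$\psi_{\rm comp}\le2\sqrt\rho\,n^{-r/2}(1+s/\sqrt n)^{r/2}.\tag{6}$$

In Corollary 1, the upper bound follows from (6) and Theorem 2. The lower bound follows from Theorem 1 when $s<\sqrt n$. Otherwise, it follows from Theorem 3 applied with a smaller $\varepsilon$.

In Corollary 2, the ratio $\psi_{\rm stat}/\rho$ is of order $(\rho n^{r-1})^{-1/2}$ and $\log(en/s)$ is bounded, so Theorem 1 gives the first claim. By (6), $\psi_{\rm comp}/\rho\le C(\rho n^{r/2})^{-1/2}$, which gives the second. The third follows from Theorem 4 with $j=r$ and $\varepsilon/2$, because $b_{r-1}$ is of order $\rho$. ∎

### A.8 Proofs of auxiliary results

#### A.8.1 Properties of the relaxation

**Lemma 4.** *Let $\mathcal L\in\mathcal K_t$, where $t\le n-r$ is an integer.*

1. *If $f\ge0$ depends on at most $r$ coordinates, then $\mathcal L(f)\ge0$.*
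2. *For $m\le r$, we have $\mathcal L(|z|^m)\le t^m$. With $y=z^{\otimes m}$, every square matrix $M$ of matching size satisfies $|\mathcal L(y^\top My)|\le t^m\|M\|$.*
3. *We have $\sum_e\mathcal L(w_e)\ge\binom{n-t}r$.*
4. *If $|O|\le s$, the functional $\mathcal L^O(f)=\mathcal L(f(z\vee\mathbf 1_O))$ belongs to $\mathcal K_{t+s}$. It satisfies $\mathcal L^O(w_e)=\mathcal L(w_e)\mathcal L_O(w_e)$.*

*Proof.* (1) The function $\sqrt f$ depends on at most $r$ coordinates, so it has degree at most $r$. Apply (K1).

(2) The polynomial $|z|^{m-1}$ is a sum of monomials of degree at most $r-1$. Hence (K2) gives $\mathcal L(|z|^m)\le t\,\mathcal L(|z|^{m-1})$, and the first claim follows by induction. By (K1), the matrix $\mathcal L(yy^\top)$ is positive semidefinite. Its trace is $\mathcal L(|z|^m)$, which gives the second claim.

(3) For $|J|=m<r$, we have
$$(t-|z|)w_J=\sum_{i\notin J}w_{J\cup\{i\}}-(n-t-m)w_J .$$
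Set $S_m=\sum_{|J|=m}\mathcal L(w_J)$. Then $S_0=1$, and (K2) gives $(m+1)S_{m+1}\ge(n-t-m)S_m$. The claim follows by induction.

(4) The substitution $z\mapsto z\vee\mathbf 1_O$ preserves squares and does not increase degrees, so (K1) holds. It maps $z_Iw_J$ either to zero or to a product of the same form with no more factors. Moreover,
$$t+s-|z\vee\mathbf 1_O|=(t-|z|)+(s-|O|)+\sum_{i\in O}z_i .$$
Thus (K2) for $\mathcal L^O$ follows from (K2) and part (1) for $\mathcal L$. Finally, $w_e(z\vee\mathbf 1_O)=w_e(z)\mathbf 1\{e\cap O=\emptyset\}$. ∎

#### A.8.2 Proof of Proposition 1

Represent $\mathcal L$ by the vector $(\mathcal L(z_I))_{1\le|I|\le2r}$. The set $\mathcal K_s$ is defined by one linear matrix inequality and by linear inequalities, of total size $n^{O(r)}$. By Lemma 4(1) and the Cauchy–Schwarz inequality, all coordinates lie in $[-1,1]$.

Since $s\ge2r$, the set $\mathcal K_s$ contains the evaluations $\mathcal L_B$ with $|B|\le2r$. They form a full-dimensional simplex with integer vertices, because the inclusion matrix $(\mathbf 1\{I\subset B\})$ is triangular with unit diagonal. Hence $\mathcal K_s$ contains a known ball of radius $2^{-n^{O(r)}}$.

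The ellipsoid method [15, Chapter 4] therefore minimises over $\mathcal K_s$, to any prescribed accuracy and in polynomial time, any convex function that can be evaluated to arbitrary accuracy in polynomial time. A small move towards the centre of the ball makes its output exactly feasible.

For fixed $u$, the function $\mathcal F(\cdot,u)$ is convex, and it is evaluated by two linear optimisations over $\mathcal K_s$. Since $\mathcal L(w_e)\in[0,1]$, the function $\mathcal F$ is $n^r$-Lipschitz in $u$. It thus suffices to minimise and evaluate it to accuracy $1/8$ for each $u$ in a grid of mesh $n^{-r}/2$, and to keep the best pair. ∎

#### A.8.3 Proof of Lemma 1

Let $O$ be the true set of outliers, and let $\mathcal L\in\mathcal K_s$. By Lemma 4(4), the weights $\mathcal L(w_e)\mathcal L_O(w_e)$ equal $\mathcal L^O(w_e)$, with $\mathcal L^O\in\mathcal K_{2s}$. They vanish wherever $A_e\ne A^\circ_e$. Hence $\mathcal F(\mathcal L_O,p)\le\Lambda$, and (1) gives $\mathcal F(\hat{\mathcal L},\hat p)\le\Lambda+1$.

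Taking $\mathcal L'=\mathcal L_O$ in the definition of $\mathcal F(\hat{\mathcal L},\hat p)$, and using the definition of $\Lambda$, we obtain
$$\Big|\sum_e\hat{\mathcal L}^O(w_e)(A^\circ_e-\hat p)\Big|\le\Lambda+1,\qquad\Big|\sum_e\hat{\mathcal L}^O(w_e)(A^\circ_e-p)\Big|\le\Lambda .$$
Subtracting and applying Lemma 4(3) gives $\binom{n-2s}r|\hat p-p|\le2\Lambda+1$. The binomial coefficient is at least $cn^r$ because $\eta_0<1/2$. The same argument applies to $\hat p^{\,0}$, since $(\mathcal L_B)^O=\mathcal L_{B\cup O}$. ∎

#### A.8.4 Proof of Lemma 2

For $j=r$, the claim follows from $w_e=\sum_{i=0}^r(-1)^i\pi_{i,e}$.

For $j<r$, let $R_e=w_e-\sum_{i<j}(-1)^i\pi_{i,e}$. If $z$ has $m\ge1$ ones in $e$, then $|R_e|=\binom{m-1}{j-1}\le\binom mj=\pi_{j,e}$. If it has none, then $R_e=0$. This is Bonferroni's inequality [5]. By Lemma 4(1), it implies $|\mathcal L(R_e)|\le\mathcal L(\pi_{j,e})$ for all $\mathcal L\in\mathcal K_{2s}$.

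Since $|W_e|\le A_e^\circ+p\le W_e+2\rho$, we obtain
$$\Big|\sum_eW_e\mathcal L(R_e)\Big|\le\sum_e(W_e+2\rho)\,\mathcal L(\pi_{j,e})\le Z_j+2\rho\,n^{r-j}\mathcal L(|z|^j).$$
By Lemma 4(2), the last term is at most $2\rho n^{r-j}(2s)^j\le Cn^rb_j$. The terms of order $i<j$ contribute at most $\sum_{i<j}Z_i$. ∎

#### A.8.5 Proof of Lemma 3

The bound on $Z_0=|\sum_eW_e|$ follows from the variance of this sum. Let $j\ge1$ and $t=2s$.

**Reduction to independent entries.** Write each hyperedge as an increasing $r$-tuple. For a fixed choice of $j$ positions among the $r$, and for $\mathbf i\in[n]^j$, let $T_{\mathbf i}$ be the sum of $W_e$ over the hyperedges whose entries at these positions are $\mathbf i$. Then $\sum_eW_e\pi_{j,e}$ is the sum of the polynomials $f=\langle T,z^{\otimes j}\rangle$ over the $\binom rj$ choices of positions. It suffices to bound $\mathbb E\sup_{\mathcal L}|\mathcal L(f)|$ for one choice.

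The entries of $T$ are independent and centred, with variance at most $v=\rho n^{r-j}$. Note that
$$s^{j/2}\sqrt{vn^{j/2}}=n^ra_j.\tag{7}$$

Suppose that we place these entries in distinct cells of a matrix $M$ with at most $n^r$ rows and columns, with at most $m$ entries in each row and column and zeros elsewhere. Then $M$ is a sum over $e$ of independent centred matrices of norm at most one. Moreover, $\mathbb EMM^\top$ and $\mathbb EM^\top M$ are diagonal, with entries at most $mv$. By (3),
$$\mathbb E\|M\|^2\le C(\ell mv+\ell^2).\tag{8}$$

**Case $j=1$.** By Lemma 4, $|\mathcal L(f)|\le t\max_i|T_i|$. Apply (8) to the diagonal matrix with entries $T_i$, and note that $s\sqrt v=n^ra_2$.

**Case $j=2d$.** Arrange $T$ as an $n^d\times n^d$ matrix $M$. Lemma 4(2) gives $|\mathcal L(f)|\le t^d\|M\|$. The result follows from (8) with $m=n^d$, and from (7).

**Case $j=2d+1\ge3$.** Cut $T$ into slices $M_1,\dots,M_n$ of size $n^d\times n^d$. Write $M_i=\sum_\alpha T_{i\alpha}E_\alpha$, where $\alpha\in[n]^{2d}$ indexes the cells and $E_\alpha$ is the corresponding matrix unit. With $y=z^{\otimes d}$ and $g_i=y^\top M_iy$, we have $f=\sum_iz_ig_i$.

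By (K1), the Cauchy–Schwarz inequality applies to $\mathcal L$, and it gives
$$\mathcal L(f)^2\le\Big(\sum_i\mathcal L(z_i^2)\Big)\Big(\sum_i\mathcal L(g_i^2)\Big)\le t\sum_i\mathcal L(g_i^2).$$
Define
$$\Delta=\max_\alpha\sum_iT_{i\alpha}^2,\qquad Q=\sum_i\sum_{\alpha\ne\alpha'}T_{i\alpha}T_{i\alpha'}\,E_\alpha\otimes E_{\alpha'} .$$
Separating the diagonal terms yields
$$\sum_ig_i^2=\sum_\alpha\Big(\sum_iT_{i\alpha}^2\Big)(z^{\otimes2d})_\alpha+(y\otimes y)^\top Q\,(y\otimes y).$$
By parts (1) and (2) of Lemma 4, we deduce that
$$\mathcal L(f)^2\le t^j(\Delta+\|Q\|).\tag{9}$$

The quantity $\Delta$ is the squared norm of the block-diagonal matrix whose blocks are the columns $(T_{i\alpha})_{i\le n}$. Hence (8) gives $\mathbb E\Delta\le C(\ell nv+\ell^2)$.

To bound $Q$, we use the standard decoupling argument [25, Section 6.1]. Let $T'$ be an independent copy of $T$, with slices $M_i'$, and let $\mathcal S$ be a uniformly random set of cells. Then
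$$Q=4\,\mathbb E_{\mathcal S}\sum_i\sum_{\alpha\in\mathcal S,\ \alpha'\notin\mathcal S}T_{i\alpha}T_{i\alpha'}\,E_\alpha\otimes E_{\alpha'} .$$
For fixed $\mathcal S$, replacing $T_{i\alpha'}$ by $T'_{i\alpha'}$ does not change the law of the sum. The new sum is the conditional expectation of $\sum_iM_i\otimes M_i'$ given $(T_{i\alpha})_{i,\,\alpha\in\mathcal S}$ and $(T'_{i\alpha'})_{i,\,\alpha'\notin\mathcal S}$. Two applications of Jensen's inequality give
$$\mathbb E\|Q\|\le4\,\mathbb E\Big\|\sum_iM_i\otimes M_i'\Big\| .$$

The matrices $S_i=M_i\otimes M_i'$ are independent and centred. They satisfy
$$\mathbb ES_iS_i^\top=(\mathbb EM_iM_i^\top)^{\otimes2}\preceq(n^dv)^2I,$$
and the same bound holds for $\mathbb ES_i^\top S_i$. So the parameter $\sigma$ in (3) is at most $n^{d+1/2}v=n^{j/2}v$. Next, we use the independence of $T$ and $T'$, and apply (8) to the block-diagonal matrix with blocks $M_i$. This gives
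$$\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\le\mathbb E\max_i\|M_i\|^2\le C(\ell n^dv+\ell^2).$$

By (3) and the bound on $\Delta$, we obtain $\mathbb E(\Delta+\|Q\|)\le C\ell^3(n^{j/2}v+1)$. Taking square roots in (9), and using Jensen's inequality and (7), completes the proof. ∎
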